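# Can Maximum Likelihood Lose to Listwise Deletion? Sharp Thresholds for Normal-Theory Regression with Elliptical Data Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Chen and Li showed that available-case regression can be less efficient than complete-case regression, and suggested optimizing the available-case method. Optimizing it under normality leads to normal-theory maximum likelihood (ML). We determine exactly when ML is guaranteed to have asymptotic variance no larger than that of complete-case analysis. The data are elliptical with finite fourth moments and are missing completely at random. The guarantee must hold for every dimension, covariance matrix and missing pattern with a given fraction of complete cases. It holds for all kurtosis values if and only if at least one half of the cases are complete, and we give the exact threshold for each positive kurtosis. For any positive kurtosis, however small, the worst-case variance ratio is finite if and only if more than one ninth of the cases are complete. At or below one ninth, ML can lose to both deletion methods by an arbitrarily large factor when there are enough predictors. Under monotone patterns it never loses to complete-case analysis.

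*Keywords:* asymptotic variance; complete-case analysis; elliptical distribution; full information maximum likelihood; missing data.

## 1. INTRODUCTION

A regression analysis can drop its incomplete rows or try to use them. Dropping them is complete-case analysis (CC, or listwise deletion). The simplest way to use them is available-case analysis (AC, or pairwise deletion), which estimates each covariance from the rows that contain both variables.

The choice has been disputed for a long time. Glasser (1964) and Kim and Curry (1977) reported settings that favor AC, whereas the experiments of Haitovsky (1968) favored CC. Xu, Chen and Li (2022) explained the disagreement by computing both asymptotic variances for elliptical data that are missing completely at random (MCAR). In two monotone patterns they found that the extra rows often make AC worse, and that heavy tails favor CC. They closed by proposing that variants of AC be evaluated and optimized. Romero-Madroñal, Jiménez-Gamero and Milošević (2026) have since extended the comparison to functions of U-statistics and to testing.

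We ask how far such optimization can go. One may weight the sample covariances of the different patterns in any way that preserves consistency. The weights that are best under normality give, to first order, the normal-theory maximum likelihood estimator (ML, also called full information maximum likelihood). This estimator is widely recommended in place of deletion (Enders and Bandalos 2001), and for normal data it cannot lose to CC asymptotically. The question is whether this remains true on the elliptical model of Xu et al.

With complete elliptical data, kurtosis multiplies the asymptotic variances of all scale-invariant functions of the sample covariance matrix by the same factor, so it does not affect comparisons among them (Shapiro and Browne 1987). With MCAR data, ML remains consistent and has a sandwich covariance matrix (Arminger and Sobel 1990; Yuan and Bentler 2000), but robustness properties known for complete data can fail (Savalei 2008). It is also well understood that an estimator not based on the true likelihood can deteriorate when data are added (Meng and Xie 2014). To our knowledge, earlier work does not determine when ML can lose to CC on the elliptical model, or by how much.

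We answer both questions in terms of the kurtosis and the fraction of complete cases. For monotone patterns, including both patterns of Xu et al., ML never loses. For general patterns there is an exact boundary, which rises from one ninth to one half as the kurtosis parameter increases from $0^+$ to infinity. At or below one ninth, the loss is unbounded over all dimensions for every positive kurtosis.

Section 2 sets up the estimators and their variances. Section 3 states the comparison results. Section 4 evaluates an example with exchangeable predictors, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2. BACKGROUND

### 2.1 Model and Notation

Let $Z=(X_1,\dots,X_p,Y)^T$ be elliptical with mean $\mu$, nonsingular covariance matrix $\Sigma$ and finite fourth moments. The coefficient vector is $\beta=\Sigma_x^{-1}\Sigma_{xy}$. The residual $\varepsilon$ is uncorrelated with $X$ but need not be independent of it.

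Let $\kappa$ be the kurtosis parameter, one third of the marginal excess kurtosis (Bentler 1983), and put
$$\tau=\kappa/(1+\kappa)<1 .$$
Every $\kappa>0$ occurs with every $\Sigma$, through the multivariate $t$ distribution with $4+2/\kappa$ degrees of freedom.

The $n$ independent cases are assigned to patterns $k=0,\dots,K$ independently of their values, in fixed proportions $\pi_k>0$. Pattern $0$ is complete. Write
$$q=\pi_0\in(0,1),\qquad \lambda_k=\pi_k/q,\qquad \Lambda=\sum_{k=1}^K\lambda_k=(1-q)/q .$$
Sums weighted by $\lambda_k$ always run over $k\ge1$. All asymptotic variances refer to $n\to\infty$ with the problem held fixed.

For symmetric matrices, $\langle M,N\rangle=\operatorname{tr}(MN)$, $\|M\|$ is the Frobenius norm, and $\|M\|_1$ is the sum of the absolute eigenvalues. Put $\xi=\Sigma^{-1/2}(Z-\mu)$. The elliptical fourth-moment formula gives
$$\operatorname{Var}(\xi^TM\xi)=2(1+\kappa)\|M\|^2+\kappa(\operatorname{tr}M)^2. \tag{1}$$

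We identify the centered variable $a^T\xi$ with the vector $a$, so that covariances become inner products. Let $P_k$ be the orthogonal projection onto the span of the variables observed in pattern $k$. Let $S_k$ be the sample covariance matrix of $P_k\xi$ in that pattern.

Fix a target $c^T\beta$ with $c\neq0$. Let $u$ and $v$ be the unit vectors along $c^T\Sigma_x^{-1}X$ and $\varepsilon$. They are orthogonal. Replacing $\Sigma$ by $\Sigma^{1/2}(I+\Delta)\Sigma^{1/2}$ changes the target, to first order, by a fixed positive multiple of $u^T\Delta v$. We scale $c$ so that this multiple is one, which does not affect variance ratios. The gradient of the target is then
$$A=\tfrac12(uv^T+vu^T),\qquad \operatorname{tr}A=0,\quad \|A\|^2=\tfrac12,\quad \|A\|_1=1 .$$

### 2.2 Asymptotic Results for Second-Moment Estimators

Call $\hat\beta$ a *second-moment estimator* if
$$c^T(\hat\beta-\beta)=\sum_{k=0}^K\pi_k\langle A_k,S_k-P_k\rangle+o_p(n^{-1/2}),\qquad \sum_{k=0}^K\pi_kA_k=A,$$
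where the symmetric matrices $A_k=P_kA_kP_k$ depend on the distribution only through $\Sigma$. By the delta method, this class contains every differentiable function of the patternwise sample covariance matrices that returns $\beta$ at their population values. It contains CC. It also contains AC, because pooling the means changes the covariances only by $O_p(1/n)$.

By (1), the asymptotic variance of $\sqrt n\,c^T\hat\beta$ is
$$V=\sum_{k=0}^K\pi_k\{2(1+\kappa)\|A_k\|^2+\kappa(\operatorname{tr}A_k)^2\}. \tag{2}$$
In particular, $V_{CC}=(1+\kappa)/q$.

Define $\Phi(M)=\sum\lambda_kP_kMP_k$. This operator is positive semidefinite for the trace inner product, so there is a unique symmetric $H$ with
$$H+\Phi(H)=A. \tag{3}$$
Put $H_k=P_kHP_k$, $t_k=\operatorname{tr}H_k$ and $B=\Phi(H)$. Let $d=\operatorname{tr}B=\sum\lambda_kt_k=-\operatorname{tr}H$, and define
$$G=2\|B\|^2+2\sum\lambda_k\|H_k\|^2,\qquad T=d^2+\sum\lambda_kt_k^2. \tag{4}$$

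By ML we mean the consistent solution of the normal likelihood equations, with $\mu$ and $\Sigma$ unrestricted. The next proposition is the usual sandwich formula in these coordinates.

**Proposition 2.1** (Proof in Appendix A). ML is a second-moment estimator with $A_k=H_k/q$, and these are the only weights that minimize (2) at $\kappa=0$. Moreover, $G=1-2\langle A,H\rangle\in[0,1]$ and
$$\frac{V_{ML}}{V_{CC}}=1-G+\tau T. \tag{5}$$

All our results on ML therefore hold for every second-moment estimator that is optimal under normality.

## 3. COMPARISON BETWEEN ML AND CC

In (5), $G$ is the gain from the incomplete rows under normality. The term $\tau T$ is the cost of comparing the scales of different patterns, since positive kurtosis makes these scales noisier. If $\kappa\le0$, ML never loses, so we assume $\kappa>0$ from now on.

### 3.1 Monotone Patterns

**Proposition 3.1** (Proof in Appendix A). If the sets of observed variables are nested, then $T\le G/2$. Hence $V_{ML}/V_{CC}\le1-G/2$ for every $\kappa$.

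In the patterns of Xu et al., optimal weighting thus removes the loss entirely. At least half of the normal-theory gain survives any amount of kurtosis.

### 3.2 General Patterns

Let $W(q,\kappa)$ be the supremum of $V_{ML}/V_{CC}$ over all $p$, $\Sigma$, $c$ and all missing patterns with complete fraction $q$. Thus $W\le1$ means that the asymptotic covariance matrix of ML is always at most that of CC in the positive semidefinite order. Define the continuous function
$$g(q)=\begin{cases}0,&0<q\le1/9,\\[2pt] \dfrac{(1+3q)^2(9q-1)}{128q^2},&1/9\le q\le1/5,\\[6pt] 2q,&1/5\le q\le1/2,\\[2pt] 1,&1/2\le q<1.\end{cases}$$

**Proposition 3.2** (Proof in Appendices B and C). For $\kappa>0$,
$$W(q,\kappa)\le1\quad\text{if and only if}\quad\frac{\kappa}{1+\kappa}\le g(q).$$
When the condition fails, ML loses to CC for the single coefficient $\beta_1$ in some problem where $X_1$ and $Y$ are always observed.

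In particular, the guarantee holds for every $\kappa$ exactly when $q\ge1/2$. For the $t_5$ distribution used in the simulations of Xu et al., it holds exactly when $q\ge1/3$.

The size of the loss has a second threshold, which does not depend on $\kappa$.

**Proposition 3.3** (Proof in Appendices B and C). Let $\kappa>0$.

(a) If $q\ge1/5$, then $W(q,\kappa)\le1+5\tau/16$.

(b) If $1/9<q\le1/5$, then
$$\frac{\tau}{8g(q)}\le W(q,\kappa)\le1+\frac{\tau}{8g(q)} .$$
Consequently $W(q,\kappa)\sim\tau/\{9(9q-1)\}$ as $q\downarrow1/9$.

(c) If $q\le1/9$, then $W(q,\kappa)=\infty$. More precisely, for every $C$ there is a problem with complete fraction $q$, with $Y$ always observed, in which the estimators of $\beta_1$ satisfy $V_{AC}=V_{CC}$ and $V_{ML}>C\,V_{CC}$.

**Remark.** Maps of the form $\Phi$ are known as Lüders operators. Although they are positive semidefinite for the trace inner product, their spectra on the bounded operators of an infinite-dimensional space can leave $[0,\infty)$ (Magajna 2013). Our bounds rest on a quantitative, finite-dimensional form of this effect. The inverse of $\mathrm{id}+\Phi$ is a contraction in Frobenius norm, which is all that matters for normal data. Kurtosis brings in traces, and in $\|\cdot\|_1$ the inverse is bounded uniformly over all dimensions and projections only when $\Lambda<8$, that is, when $q>1/9$.

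### 3.3 Summary

Table 1 collects the results. Table 2 gives the boundary for $t_\nu$ data, for which $\tau=2/(\nu-2)$.

**Table 1.** ML against CC for elliptical MCAR data with $\kappa>0$.

| Patterns | Complete fraction | Worst case for ML |
|---|---|---|
| monotone | any | never loses |
| arbitrary | $q\ge1/2$ | never loses |
| arbitrary | $1/9<q<1/2$ | can lose exactly when $\tau>g(q)$, by a bounded factor |
| arbitrary | $q\le1/9$ | can lose by any factor |

**Table 2.** Smallest complete fraction that guarantees $V_{ML}\le V_{CC}$ for $t_\nu$ data.

| $\nu$ | $\downarrow4$ | 5 | 6 | 7 | 10 | 20 | $\uparrow\infty$ |
|---|---|---|---|---|---|---|---|
| $q$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ | 0.149 | 0.124 | $1/9$ |

## 4. A NUMERICAL EXAMPLE

The extremal problems of Appendix C have many nearly collinear predictors. A loss also occurs in a simple exchangeable model.

Let $p=K+1\ge3$, and let all predictors and $\varepsilon$ have variance one. Let $X_2,\dots,X_p$ have common correlation $1/2$ and be uncorrelated with $X_1$. With $F$ their standardized sum, take
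$$Y=X_1+bF+\varepsilon .$$
Each incomplete case records $Y$ and one of $X_2,\dots,X_p$, and these $K$ patterns are equally frequent. The target is $\beta_1$. Put
$$\zeta=\frac2{2+b^2},\qquad s_1=\frac{\zeta(K+1)}{K-1+\zeta(K+1)},\qquad s_2=s_1^2+\frac{(1-s_1)^2}{K-1}.$$
Appendix D shows that $V_{AC}=V_{CC}$ and that
$$G=\frac\Lambda2\left\{\frac{\zeta^2}{1+\Lambda}+\frac{2\zeta(1-\zeta)s_1}{1+\Lambda s_1}+\frac{(1-\zeta)^2s_1^2}{1+\Lambda s_2}\right\},\qquad T=\frac{\Lambda(1+\Lambda)}4\left\{\frac{\zeta}{1+\Lambda}+\frac{(1-\zeta)s_1}{1+\Lambda s_2}\right\}^2. \tag{6}$$

**Table 3.** $V_{ML}/V_{CC}$ for $t_5$ data and $b^2=18$, evaluated from (5) and (6).

| $p$ | $q=0.20$ | $q=0.05$ | $q=0.01$ |
|---|---|---|---|
| 11 | 0.98 | 1.00 | 1.03 |
| 51 | 0.99 | 1.14 | 1.84 |
| 201 | 0.99 | 1.21 | 3.12 |

This family has the largest possible order of growth in $p$. With $q=1/p$ and $\zeta=K^{-1/2}$, we have $\Lambda=K$, $s_1\sim K^{-1/2}$ and $s_2\sim2/K$, so $V_{ML}/V_{CC}\sim\tau p/36$. In every problem, the inequality $(\operatorname{tr}M)^2\le(p+1)\|M\|^2$ gives $T\le(p+1)G/2$, so the ratio is at most $1+\tau(p+1)/2$.

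## 5. DISCUSSION

The loss from using more data that Xu et al. found is not peculiar to pairwise deletion. The best normal-theory weighting removes it for monotone patterns, and removes it for all patterns exactly in the region of Proposition 3.2. Outside that region, no second-moment estimator can be both optimal under normality and always as efficient as CC.

This conclusion concerns weights that ignore the kurtosis. Weights that minimize (2) at the true $\kappa$ cannot lose, because CC is one of the candidates. Semiparametrically efficient methods also avoid the loss under their own regularity conditions (Robins, Rotnitzky and Zhao 1994; Berrett 2024). Our thresholds say when some adaptation of this kind is needed for a guarantee.

The thresholds are worst-case statements, and the problems that approach them use many predictors and many patterns. We have not determined the boundary for a prescribed $p$ or $K$, or when $p$ grows with $n$.

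## APPENDIX A: PROOFS OF PROPOSITIONS 2.1 AND 3.1

**Proposition 2.1.** Parametrize the covariance matrix by $\Delta$ as in Section 2.1. At the true value, the average normal score for $\Delta$ is $\frac12\sum_{k\ge0}\pi_k(S_k-P_k)+O_p(1/n)$. The expected negative Hessian is the invertible map $\Delta\mapsto\frac12\sum_{k\ge0}\pi_kP_k\Delta P_k$, and the expected cross derivative with the mean is zero. These expectations involve only the first two moments. The standard expansion for estimating equations therefore gives
$$q(\mathrm{id}+\Phi)\hat\Delta=\sum_{k\ge0}\pi_k(S_k-P_k)+o_p(n^{-1/2}).$$
Taking the inner product with $H/q$ and using (3) yields $A_k=H_k/q$.

Any other admissible weights have the form $H_k/q+D_k$, with $D_k=P_kD_kP_k$ and $\sum\pi_kD_k=0$. Then $\sum\pi_k\langle H_k,D_k\rangle=\langle H,\sum\pi_kD_k\rangle=0$. At $\kappa=0$ the variance therefore increases by $2\sum\pi_k\|D_k\|^2$, which proves uniqueness.

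Finally, $\langle H,B\rangle=\sum\lambda_k\|H_k\|^2$ and $2\|H+B\|^2=1$. Hence
$$2\langle A,H\rangle=2\|H\|^2+2\sum\lambda_k\|H_k\|^2=1-G,$$
and (2) gives (5). ∎

**Proposition 3.1.** The calculation is a linearized form of the likelihood factorization of Anderson (1957). For this proof only, label the patterns so that $P_1\le\dots\le P_{K+1}=I$, and set $P_0=0$. Put
$$c_j=\sum_{k\ge j}\pi_k,\qquad w_j=\frac1{c_{j+1}}-\frac1{c_j}\ge0,\qquad D_j=P_jAP_j-P_{j-1}AP_{j-1}.$$
The $D_j$ are mutually orthogonal. Also, $P_kD_jP_k$ equals $D_j$ for $j\le k$ and is zero otherwise. Hence $H=q\sum_jD_j/c_j$, and
$$1-G=2q\sum_j\frac{\|D_j\|^2}{c_j},\qquad T=q\sum_{i,j}\frac{\operatorname{tr}D_i\operatorname{tr}D_j}{c_{\min(i,j)}}.$$
Summation by parts, using $c_{K+1}=q$ and $\operatorname{tr}A=0$, gives
$$G=2q\sum_{j\le K}w_j\|P_jAP_j\|^2,\qquad T=q\sum_{j\le K}w_j(\operatorname{tr}P_jAP_j)^2 .$$
Each $P_jAP_j$ has at most one positive and one negative eigenvalue, so its squared trace is at most its squared norm. ∎

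## APPENDIX B: UPPER BOUNDS

A *configuration* consists of orthonormal vectors $u,v$ in a finite-dimensional Euclidean space, orthogonal projections $P_k$, and weights $\lambda_k>0$ with sum $\Lambda$. Equations (3) and (4) define $G$ and $T$ for any configuration. Adding a zero projection raises $\Lambda$ and leaves $G$ and $T$ unchanged. We call this *padding*.

For a sequence $(a_k)$, write $|a|^2=\sum\lambda_ka_k^2$. Put $\rho=16(1+\Lambda)/(4+\Lambda)^2$. For $4\le\Lambda<8$ and $q=1/(1+\Lambda)$,
$$\frac1{g(q)}=\frac{8\rho}{8-\Lambda}. \tag{7}$$

### B.1 Two Lemmas

**Lemma 1.** Let $M=M_+-M_-$ be the decomposition of a symmetric matrix into positive and negative parts, with traces $x=\operatorname{tr}M_+$ and $y=\operatorname{tr}M_-$. Let $\Pi$ project onto the range of $M_+$, and put $\Pi'=I-\Pi$. For an orthogonal projection $Q$, choose $\theta,\phi\in[0,1]$ with $\operatorname{tr}QM_+=\theta x$ and $\operatorname{tr}QM_-=\phi y$. Then
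$$\langle\Pi,QMQ\rangle\ge\theta^2x-\phi(1-\phi)y,\qquad \langle\Pi',QMQ\rangle\le\theta(1-\theta)x-\phi^2y .$$

*Proof.* Let $e$ be a unit eigenvector of $M$ in the range of $\Pi$, and put $r=e^TQe=\|Qe\|^2$. Then $\|\Pi Qe\|^2\ge(e^TQe)^2=r^2$, and so $\|\Pi'Qe\|^2\le r(1-r)$. For an eigenvector in the range of $\Pi'$, the same holds with $\Pi$ and $\Pi'$ exchanged. Sum over the eigenvectors, with the absolute eigenvalues as weights, and apply Jensen's inequality to $r^2$ and $r(1-r)$. ∎

**Lemma 2.** Suppose that $\Lambda<8$ and $M+\sum\lambda_kQ_kMQ_k=N$, where $M$ is symmetric and the $Q_k$ are orthogonal projections. Then
$$\|M\|_1\le\frac{8\|N\|_1}{8-\Lambda},\qquad \sum\lambda_k\left(\operatorname{tr}Q_kM-\tfrac14\operatorname{tr}M\right)^2\le\frac{\|N\|_1^2}{8-\Lambda}.$$

*Proof.* Assume $s=\|M\|_1=x+y>0$, and let $J=\Pi-\Pi'$. Lemma 1 and the Cauchy–Schwarz inequality give
$$\langle J,QMQ\rangle\ge-\frac s8+2x\left(\theta-\tfrac14\right)^2+2y\left(\phi-\tfrac14\right)^2\ge-\frac s8+\frac2s\left(\operatorname{tr}QM-\tfrac14\operatorname{tr}M\right)^2 .$$
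Since $\langle J,M\rangle=s$,
$$\|N\|_1\ge\langle J,N\rangle\ge\left(1-\frac\Lambda8\right)s+\frac2s\sum\lambda_k\left(\operatorname{tr}Q_kM-\tfrac14\operatorname{tr}M\right)^2 .$$
Dropping the last term gives the first claim. The arithmetic–geometric mean inequality gives the second. ∎

### B.2 The Size of the Loss

Separating the weighted mean $d/\Lambda$ from $(t_k)$ gives
$$T=|t-d/\Lambda|^2+\frac{1+\Lambda}{\Lambda}d^2,\qquad |t+d/4|^2=|t-d/\Lambda|^2+\frac{(4+\Lambda)^2}{16\Lambda}d^2. \tag{8}$$
For $\Lambda<8$ we have $\rho\ge1$, and therefore
$$T\le\rho\,|t+d/4|^2. \tag{9}$$

Apply Lemma 2 to (3), where $\operatorname{tr}H=-d$ and $\|A\|_1=1$. With (9), this gives $T\le\rho/(8-\Lambda)$. By (5) and (7), the upper bound of Proposition 3.3(b) follows. For $\Lambda\le4$, padding to $\Lambda=4$ gives $T\le5/16$, which is part (a).

### B.3 Comparing the Cost with the Gain

We prove that $T\le G/g(q)$ for $q>1/9$. By (5), this is the sufficiency part of Proposition 3.2.

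Let $Q_k$ project onto $\operatorname{range}(P_k)\cap v^\perp$. Then $Q_kAQ_k=0$, so $Q_kHQ_k=-Q_kBQ_k$. Put $N_k=H_k-Q_kHQ_k$.

The matrix $N_k$ is supported on $\operatorname{range}(P_k)$, and its quadratic form vanishes on a subspace of codimension at most one in that range. It thus has at most one positive eigenvalue $\alpha_k$ and at most one negative eigenvalue $-\gamma_k$. An absent eigenvalue is taken to be zero. Since $N_k$ is orthogonal to $Q_kHQ_k$, we have $\|N_k\|\le\|H_k\|$, and so
$$\Gamma:=|\alpha|^2+|\gamma|^2\le G/2 .$$
Furthermore,
$$B+\sum\lambda_kQ_kBQ_k=\sum\lambda_kN_k,\qquad t_k=\alpha_k-\gamma_k-\operatorname{tr}Q_kB. \tag{10}$$

**Scenario 1, $4\le\Lambda<8$.** We have $\|\sum\lambda_kN_k\|_1\le\sqrt\Lambda\,|\alpha+\gamma|$. Apply Lemma 2 to (10), and then the triangle and Cauchy–Schwarz inequalities:
$$|t+d/4|\le|\alpha-\gamma|+\sqrt{\frac{\Lambda}{8-\Lambda}}\,|\alpha+\gamma|\le\sqrt{\frac{16\,\Gamma}{8-\Lambda}} .$$
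By (9) and (7), $T\le8\rho G/(8-\Lambda)=G/g(q)$.

**Scenario 2, $1\le\Lambda\le4$.** We show that $T\le(1+\Lambda)\Gamma$, which gives $T\le G/(2q)$. If $B=0$, then $T=|\alpha-\gamma|^2\le\Gamma$. Otherwise, since (10) and the claim are homogeneous, we may assume that $x=\operatorname{tr}B_+$ and $y=\operatorname{tr}B_-$ satisfy $x+y=1$. Note that $d=x-y$.

Use Lemma 1 with $M=B$ and $Q=Q_k$, and define
$$a_k=\alpha_k-\theta_k^2x+\phi_k(1-\phi_k)y,\qquad b_k=\gamma_k-\phi_k^2y+\theta_k(1-\theta_k)x .$$
Taking inner products of the first equation in (10) with $\Pi$ and $\Pi'$, and using the second equation, gives
$$\sum\lambda_ka_k\ge x,\qquad\sum\lambda_kb_k\ge y,\qquad t_k=a_k-b_k .$$

Put $m=x+y/4$, $m'=y+x/4$ and $R=1+xy$. We claim that, for every $k$,
$$t_k^2+2ma_k+2m'b_k\le(1+\Lambda)(\alpha_k^2+\gamma_k^2)+R/\Lambda. \tag{11}$$
Summing (11) with weights $\lambda_k$ proves $T\le(1+\Lambda)\Gamma$, because $2mx+2m'y-R=d^2$.

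To prove (11), drop the index and set $U=m+t$ and $U'=m'-t$, so that $U+U'=5/4$. The left side of (11) equals
$$2Ua+2U'b-t^2=2U\alpha+2U'\gamma+2x\left(U'\theta-\tfrac54\theta^2\right)+2y\left(U\phi-\tfrac54\phi^2\right)-t^2 .$$
Complete the squares in the nonnegative variables $\alpha,\gamma,\theta,\phi$. It remains to show that
$$\left(\frac1{1+\Lambda}+\frac{2y}5\right)(U_+)^2+\left(\frac1{1+\Lambda}+\frac{2x}5\right)(U'_+)^2-t^2\le\frac R\Lambda, \tag{12}$$
where the subscript denotes the positive part.

Suppose first that $U,U'\ge0$. Expanding both sides verifies the identity
$$\frac{1+2y}5U^2+\frac{1+2x}5U'^2-t^2=\frac R4-\frac15\left(t-\frac d4\right)^2 .$$
Since $U^2+U'^2\le25/16$ and $R\ge1$, the left side of (12) is at most
$$\frac R4+\frac{5(4-\Lambda)}{16(1+\Lambda)}\le\frac R4+\frac{4-\Lambda}{4\Lambda}\le\frac R\Lambda .$$

Suppose next that $U'<0$. By Cauchy–Schwarz, $U^2\le(1+\Lambda m^2/R)(t^2+R/\Lambda)$. Thus (12) holds provided that
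$$\psi(\Lambda):=\{1+2y(1+\Lambda)/5\}(R+\Lambda m^2)-(1+\Lambda)R\le0 .$$
The function $\psi$ is convex in $\Lambda$. Substituting $m=1-3y/4$ and $R=1+y-y^2$ gives
$$\psi(1)=-\frac{y(72-93y+28y^2)}{80},\qquad\psi(4)=-\frac{5y^2(3-2y)}4 .$$
Both are nonpositive for $0\le y\le1$, so $\psi\le0$ on $[1,4]$. The case $U<0$ is symmetric.

**Scenario 3, $\Lambda<1$.** Padding to $\Lambda=1$ gives $T\le G$. ∎

## APPENDIX C: LOWER BOUNDS

We first show that every configuration is a limit of regression problems. We then construct configurations that approach the bounds of Appendix B.

### C.1 From Configurations to Regression Problems

**Lemma 3.** For any configuration, there are regression problems with the same weights, nonsingular $\Sigma$ and target $\beta_1$ whose values $(G,T)$ converge to those of the configuration. They can be chosen with $X_1$ and $Y$ always observed. If $P_ku=P_kv$ for all $k\ge1$, they can instead be chosen with $Y$ always observed and $V_{AC}=V_{CC}$.

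*Proof.* Let $(e_{kj})_j$ be an orthonormal basis of the range of $P_k$. Enlarge the space by new orthonormal vectors $a$, $b$ and $w_{kj}$. For $\eta>0$, define
$$X_1=a+\eta u,\qquad Y=b+\eta v,\qquad X_{kj}=e_{kj}+\eta w_{kj}-\frac{u^Te_{kj}}\eta X_1-\frac{v^Te_{kj}}\eta Y .$$
The $X_{kj}$ are linearly independent and orthogonal to $u$ and $v$. Extend them to a basis of $\{u,v\}^\perp$ by further predictors, observed only in complete cases. Together with $X_1$ and $Y$, this gives a basis of the whole space. Let $\Sigma$ be its Gram matrix.

The predictors span $v^\perp$, and those other than $X_1$ span $\{u,v\}^\perp$. Hence the unit vectors attached to $\beta_1$ in Section 2.1 are exactly $u$ and $v$.

Let pattern $k$ observe $X_1$, $Y$ and $(X_{kj})_j$. Its span is generated by $a+\eta u$, $b+\eta v$ and the vectors $e_{kj}+\eta w_{kj}$. These tend to an orthonormal system as $\eta\to0$, so the projection tends to $P_k+aa^T+bb^T$. For these limiting projections, (3) is solved by the original $H$ extended by zero. The solution of (3) depends continuously on the projections, which proves the convergence.

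If $P_ku=P_kv$, then $u^Te_{kj}=v^Te_{kj}$. Omit $a$ and use instead
$$X_1=u,\qquad Y=b+\eta(u+v),\qquad X_{kj}=e_{kj}+\eta w_{kj}-\frac{u^Te_{kj}}\eta Y .$$
Let pattern $k$ observe only $Y$ and $(X_{kj})_j$. The preceding argument applies, with limiting projections $P_k+bb^T$.

Now $X_1$ is uncorrelated with the other predictors. The linear term of the AC estimator of $\beta_1$ therefore involves only covariances with $X_1$. All of these are computed from the complete cases, so $V_{AC}=V_{CC}$. This is the mechanism behind Proposition 3.5 of Xu et al. (2022). ∎

### C.2 A Configuration on Trees

Fix $\Lambda<8$ and numbers $r_0,\dots,r_{L-1}\in[0,1]$, and put $r_L=0$. Consider the words $w$ of length at most $L$ over $\{1,\dots,K\}$ in which adjacent letters differ. Attach orthonormal vectors $e_w$ to them. The empty word is the root.

Let $\lambda_k=\Lambda/K$, and let $P_k$ project onto the span of
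$$\sqrt{r_\ell}\,e_w+\sqrt{1-r_\ell}\,e_{wk},\qquad w\text{ of length }\ell<L\text{ and not ending in }k .$$
For fixed $k$, these vectors have disjoint supports and so are orthonormal. Define
$$f_r(z)=\frac{1-\Lambda r(1-r)z}{1+\Lambda r^2}.$$

**Lemma 4.** Let $e$ be the root vector, and let $M+\Phi(M)=ee^T$. As $K\to\infty$,
$$e^TMe\to\frac1{1+\Lambda r_0^2},\qquad\operatorname{tr}M\to f_{r_0}\circ\dots\circ f_{r_{L-1}}(1).$$

*Proof.* Let $D_\ell$ be the average of $e_we_w^T$ over words of length $\ell$, and put $D_{L+1}=0$. If $w$ has length $\ell$ and does not end in $k$, then
$$P_ke_w=r_\ell e_w+\sqrt{r_\ell(1-r_\ell)}\,e_{wk},$$
which is read as zero when $\ell=L$.

In $\Phi(e_we_w^T)$, the last letter of $w$ contributes at most $\Lambda/K$ in $\|\cdot\|_1$. The cross terms contribute $O(K^{-1/2})$, because $K^{-1}\sum_ke_{wk}$ has length at most $K^{-1/2}$. Averaging over $w$ gives, in $\|\cdot\|_1$,
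$$\Phi(D_\ell)=\Lambda r_\ell^2D_\ell+\Lambda r_\ell(1-r_\ell)D_{\ell+1}+O(K^{-1/2}).$$

Define
$$h_0=\frac1{1+\Lambda r_0^2},\qquad h_{\ell+1}=-\frac{\Lambda r_\ell(1-r_\ell)}{1+\Lambda r_{\ell+1}^2}\,h_\ell .$$
Then $\sum_{\ell\le L}h_\ell D_\ell$ solves the equation for $M$ up to an error $O(K^{-1/2})$ in $\|\cdot\|_1$. The bound of Lemma 2 does not depend on the dimension, so $\|M-\sum h_\ell D_\ell\|_1\to0$. Finally, expanding the composition shows that $f_{r_0}\circ\dots\circ f_{r_{L-1}}(1)=\sum h_\ell$. ∎

Take the orthogonal direct sum of two such trees on the same alphabet, with roots $e,e'$ and possibly different sequences. Put $u=(e+e')/\sqrt2$ and $v=(e-e')/\sqrt2$, so that $A=(ee^T-e'e'^T)/2$.

Let $r,r'$ be the first terms of the two sequences. Let $z,z'$ be the values at $1$ of the compositions of the remaining maps. Lemma 4, the identity $G=1-2\langle A,H\rangle$ and (8) show that, as $K\to\infty$,
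$$G\to\frac12\left(\frac{\Lambda r^2}{1+\Lambda r^2}+\frac{\Lambda r'^2}{1+\Lambda r'^2}\right),\qquad\liminf T\ge\frac{1+\Lambda}{4\Lambda}\{f_r(z)-f_{r'}(z')\}^2. \tag{13}$$

For $4\le\Lambda<8$, put
$$\omega=\sqrt{\frac{8-\Lambda}{\Lambda}},\qquad z_\pm=\frac{4(\omega\pm1)}{(4+\Lambda)\omega}.$$
Substituting $\Lambda=8/(1+\omega^2)$ verifies that
$$f_{(1-\omega)/4}(z_-)=z_+,\qquad f_{(1+\omega)/4}(z_+)=z_- .$$
Each $f_r$ is a strict contraction, because $\Lambda r(1-2r)\le\Lambda/8<1$. Long alternating compositions of these two maps therefore send $1$ arbitrarily close to $z_+$ or to $z_-$, according to which map is outermost.

### C.3 Necessity in Proposition 3.2

Suppose that $z>0\ge z'$. Take $r=\delta z$ and $r'=-\delta z'$ in (13), and let $\delta\downarrow0$. The limit of $G$ is asymptotic to $\Lambda\delta^2(z^2+z'^2)/2$, while $f_r(z)-f_{r'}(z')\sim-\Lambda\delta(z^2+z'^2)$. Hence $T/G$ can be made to exceed any number below
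$$\tfrac12(1+\Lambda)(z^2+z'^2). \tag{14}$$

If $1<\Lambda\le4$, take $L=1$ in the first tree, so that $z=1$. Take $r'=0$, which removes the $z'$ term. Then (14) equals $(1+\Lambda)/2=1/g(q)$.

If $4<\Lambda<8$, let $z$ and $z'$ approach $z_+$ and $z_-$. Then (14) approaches
$$\frac{128(1+\Lambda)}{(4+\Lambda)^2(8-\Lambda)}=\frac1{g(q)} .$$

In either case, $\tau>g(q)$ yields a finite configuration with $\tau T>G$. Lemma 3 turns it into a regression problem with $V_{ML}>V_{CC}$ in which $X_1$ and $Y$ are always observed. For $\Lambda\ge8$, apply the same part of Lemma 3 to the configurations for part (c) below. For $\Lambda\le1$, the condition $\tau\le g(q)$ cannot fail. ∎

### C.4 The Lower Bounds in Proposition 3.3

Since $G\le1$, formula (5) gives $V_{ML}/V_{CC}\ge\tau T$.

For part (b), continue the alternating sequences up to the roots, so that $f_r(z)$ and $f_{r'}(z')$ approach $z_+$ and $z_-$. The lower bound on $T$ in (13) then approaches
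$$\frac{1+\Lambda}{4\Lambda}(z_+-z_-)^2=\frac\rho{8-\Lambda}=\frac1{8g(q)} .$$
Lemma 3 completes this part.

For part (c), we have $\Lambda\ge8$. Build the trees with total weight $\Lambda'\in(4,8)$ and pad to $\Lambda$. Alternate in the first tree and take $r'=0$ in the second. Then $P_ke'=0$, so $P_ku=P_kv$. By (13), $T$ can be made to exceed $(z_+-1)^2/4$, with $z_+$ computed at $\Lambda'$. This quantity tends to infinity as $\Lambda'\uparrow8$. The last statement of Lemma 3 gives the required regression problems. ∎

## APPENDIX D: DERIVATION OF (6)

Here $u=X_1$ and $v=\varepsilon$. As in Lemma 3, $X_1$ is uncorrelated with the other predictors and appears only in complete cases, so $V_{AC}=V_{CC}$.

Put $e=(u+v)/\sqrt2$. Let $y$ be the unit vector along $Y$, and let $f_k$ be the unit vector along the residual of $X_{k+1}$ on $Y$. Then $P_k=yy^T+f_kf_k^T$ and $P_kAP_k=\frac12P_kee^TP_k$.

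The squared correlation of $X_{k+1}$ with $Y$ is $(1-\zeta)(K+1)/(2K)$. It follows that
$$(e^Ty)^2=\zeta,\quad(e^Tf_k)^2=(1-\zeta)s_1,\quad\frac1K\sum_lf_k^Tf_l=s_1,\quad\frac1K\sum_l(f_k^Tf_l)^2=s_2 .$$

By symmetry and uniqueness of $H$, the matrix of $H_k$ in the basis $(y,f_k)$ does not depend on $k$. Compress (3) to this basis. The $(y,y)$, $(y,f_k)$ and $(f_k,f_k)$ entries of $H_k$ are those of $P_kAP_k$ divided by $1+\Lambda$, $1+\Lambda s_1$ and $1+\Lambda s_2$, respectively. Substituting into $G=2\langle A,B\rangle=2\Lambda\langle A,H_1\rangle$ and $T=\Lambda(1+\Lambda)t_1^2$ gives (6). ∎
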